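\documentclass[12pt]{article}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{geometry}
\usepackage{tgpagella}
\usepackage[title]{appendix}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{exmp}{Example}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}

\newcommand{\In}{\operatorname{In}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\I}{\mathcal I}

\title{College Admissions with Scholarship\\ Beyond Common Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much can a school lose by introducing a scholarship? \citet{huang} shows that, under student-proposing deferred acceptance with the scholarship choice rule and universal eligibility, a loss is impossible in every market exactly when all schools rank students identically. We strengthen this theorem in the same model. For arbitrary rankings, capacities, and eligibility rules, the net number of students lost above any merit threshold is at most the number of disjoint \emph{displacement chains} that start at the school's own scholarship holders below the threshold and end above it. If rivals set eligibility by merit and the school has at most $c$ scholarship seats, all open to one given set of students, then the worst loss over all capacities, scholarship levels, and preferences is exactly the smaller of $c$ and a maximum flow computed from the rankings and that set. We then fix capacities and levels as well. Under universal eligibility, we give a necessary and sufficient condition for a given scholarship in a given market never to cause a loss. Finally, in a fixed market, computing the worst loss is NP-hard, and with restricted eligibility it is NP-complete to decide whether any loss is possible.
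\end{abstract}

\section{Introduction}\label{sec:intro}

Universities in centralized admission systems compete partly through financial terms. Hungarian programs have both funded and unfunded seats \citep{biro}, and \citet{huang} describes achievement-based aid in Brazil, Chile, Turkey, and Taiwan. Such aid can backfire. A student who takes a scholarship frees a seat elsewhere, and that seat may draw away a stronger student. \citet[Theorem~2]{huang} proves that, when everyone is eligible for every scholarship, this is ruled out in all markets if and only if the schools share one ranking of students. As he observes, none of his motivating systems has a common ranking. Some of them also restrict eligibility. We therefore ask: what can a school count on when rankings differ and eligibility is restricted?

We keep Huang's model. Students prefer larger scholarships at any given school, schools use the scholarship choice rule, and the market clears by student-proposing deferred acceptance. A school $s$ introduces a scholarship level without changing its total capacity. For each $t$, its \emph{loss} is the fall in the number of its $t$ favorite students that it enrolls. The guarantee studied by Huang is that no loss is positive.

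Our first result holds for all rankings, capacities, and eligibility rules. We show that a student whose non-scholarship application to $s$ was rejected before the reform is never admitted to $s$ without a scholarship after it (Proposition~\ref{prop:cutoff}). We deduce that each unit of loss can be traced, along its own chain of displacements, to a different scholarship holder at $s$ who is below the threshold (Theorem~\ref{thm:chains}). In particular, a school with $c$ scholarship seats in total never has a loss above $c$, and a school that confines all its scholarships to its top $t$ students never enrolls fewer of them.

Our main result gives the exact worst case. Fix any rankings and any set $E$ of students. Suppose that $s$ has at most $c$ scholarship seats, all open to $E$, and that its rivals set eligibility by merit. Over all capacities, scholarship levels, and preferences, the largest loss at threshold $t$ equals $\min\{c,\lambda_t(E)\}$, where $\lambda_t(E)$ counts disjoint paths in a graph built from the rankings and $E$ (Theorem~\ref{thm:exact}). Setting this number to zero yields the maximal domain of rankings for every $E$ (Corollary~\ref{cor:domain}). The common-ranking theorem is the case in which $E$ contains all students.

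A school usually knows its rivals' capacities, so we next hold everything fixed except student preferences. Under universal eligibility, the guarantee holds if and only if each rival $a$ agrees with $s$ at every position of the ranking beyond $\kappa_a+h$. Here $\kappa_a$ is the number of seats that $a$ offers on its best terms, and $h$ is the number of seats that $s$ already offers on better terms than the new scholarship (Theorem~\ref{thm:fixed}). This also contains the common-ranking theorem. Unless $\mathrm P=\mathrm{NP}$, no efficient test in a fixed market extends to the size of the loss or to arbitrary eligibility (Proposition~\ref{prop:hard}).

\subsection*{Related Literature}

Deferred acceptance is due to \citet{gs}, and the contracts framework to \citet{hm}. The scholarship model, the choice rule, and the use of Gale domination to evaluate a scholarship are taken from \citet{huang}. His rule is related to the slot-specific rules of \citet{ks} and, because unused scholarship seats revert to ordinary admission, to the capacity transfers of \citet{at}. His proof of the common-ranking theorem reduces deferred acceptance to a serial dictatorship. That reduction is unavailable here. His Theorem~1 and Example~1 show that differing rankings and restricted eligibility can each cost a school one student, and our lower-bound constructions build on the exchange in these two examples.

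The other close antecedent is \citet{hkn}, who carry the idea of respecting improvements \citep{bs} from students to schools in a model without contracts. They show that a school can be hurt by becoming more popular, although under a stable mechanism its enrollment cannot fall, and they also examine improvements that are confined to desirable students. The case of Theorem~\ref{thm:chains} in which the threshold includes everyone is the counterpart of their enrollment result. They further tie respect for improvements to \emph{virtual homogeneity}, which asks all rankings to coincide at positions beyond the smallest capacity. The condition in Theorem~\ref{thm:fixed} is of this type. It concerns one school, has a separate threshold for each rival, and depends on the scholarship structure on both sides. Theorems~\ref{thm:chains} and~\ref{thm:exact} address a further question, the size of the worst-case loss when such conditions fail.

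Our proofs adapt three classical ideas: vacancy chains \citep{brr}, the comparison of two stable matchings through the agents who prefer one to the other, and the last-proposal argument behind the blocking lemma \citep[for the latter two, see][]{gso}. They need modification here because seats move between scholarship levels and the two matchings belong to different markets.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:rule} recalls the choice rule and studies non-scholarship admission. Section~\ref{sec:welfare} contains the three theorems, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\section{Model}\label{sec:model}

There is a set $\I$ of $n$ students and a finite set $\mathcal S$ of schools. Each school $a$ has a strict merit ranking of $\I$, a capacity $q_a\geq1$, and a finite set $M^a$ of positive scholarship levels. Each level $\ell\in M^a$ has a capacity $q_a^\ell\geq1$ and a set $E_a^\ell\subseteq\I$ of eligible students, and $\sum_{\ell\in M^a}q_a^\ell\leq q_a$.\footnote{We treat a level without seats as not offered.} Level $0$ is admission without a scholarship, and everyone is eligible for it. The contract $(i,a,\ell)$ is \emph{available} if $i$ is eligible for level $\ell$ at $a$.

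A \emph{top segment} of a ranking consists of its first $r$ students, for some $r\geq0$. Level $\ell$ at $a$ has \textbf{merit-based eligibility} if $E_a^\ell$ is a top segment of $a$'s ranking, and \textbf{universal eligibility} if $E_a^\ell=\I$. The second is a special case of the first.

Each student $i$ has a strict preference $\succ_i$ over her available contracts and the outside option $\emptyset$. All preferences in this paper satisfy \textbf{within-school monotonicity}: of two available contracts at the same school, the one with the higher level is preferred. A matching $\mu$ is a set of available contracts that respects all capacities and contains at most one contract per student. We write $\mu_i$ for the assignment of student $i$ and $\iota(\mu_a)$ for the set of students at school $a$.

The \textbf{student-proposing deferred-acceptance (DA) algorithm} runs in steps. At each step, every student who is not currently held proposes her best acceptable contract that has not been rejected, if she has one. Each school applies its choice rule to its \emph{menu}, which consists of the contracts it holds and the new proposals. It holds the chosen contracts and permanently rejects the rest. The algorithm ends after a step without rejections, and the contracts then held form its outcome.

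We study one school $s$ and call the others its \emph{rivals}. For $t=1,\ldots,n$, let $T_t$ be the set of the $t$ students whom $s$ ranks highest.

\begin{defn}[Gale domination]
A set of students $A$ \textbf{Gale-dominates} a set $B$, written $A\trianglerighteq^G B$, if $|A|\geq|B|$ and, for each $j\leq|B|$, school $s$ ranks the $j$-th best member of $A$ weakly above the $j$-th best member of $B$. We write $A\triangleright^G B$ if in addition $A\neq B$.
\end{defn}

A set has a $j$-th best member in $T_t$ exactly when it has at least $j$ members in $T_t$. Hence
\begin{equation}\label{eq:gale}
A\trianglerighteq^G B\quad\Longleftrightarrow\quad |A\cap T_t|\geq|B\cap T_t|\ \text{ for all }t.
\end{equation}

\section{The Scholarship Choice Rule}\label{sec:rule}

Every school uses the following rule of \citet{huang}.

\begin{defn}[Scholarship choice rule]
School $a$ goes through its positive levels in decreasing order. At level $\ell$, it considers the students who have a level-$\ell$ contract in the menu and have not yet been chosen, and it chooses the best of them, up to $q_a^\ell$. It then does the same at level $0$, up to the part of $q_a$ that is still unused.
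\end{defn}

A menu that arises in DA contains at most one contract per student. On such menus the positive levels are separate competitions, while the number of seats at level $0$ depends on how many scholarships are taken.

A \textbf{reform} consists of a market as in Section~\ref{sec:model}, without preferences, and a new positive level $m\notin M^s$ at school $s$. The new level has an arbitrary eligible set $E_s^m$ and a capacity $q_s^m\geq1$ with $q_s^m+\sum_{\ell\in M^s}q_s^\ell\leq q_s$. Nothing else changes. Given preferences over the enlarged set of contracts, $\mu'$ denotes the DA outcome with the new level, and $\mu$ denotes the DA outcome when its contracts are deleted.

A reform can make students leave $s$, so one might expect $s$ to refill their seats with applicants it used to turn away. At level $0$, this never happens.

\begin{prop}\label{prop:cutoff}
For every reform and every preference profile, if $\mu'_i=(i,s,0)$, then $\mu_i\succeq_i(i,s,0)$.
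\end{prop}

In words, anyone who gains from the reform and attends $s$ afterward holds a scholarship. The result needs no assumption on rankings or eligibility. If it failed, the students who gain would only be trading seats among themselves, and we show that DA would not have rejected them from those seats in the first place.

\section{Welfare Analysis}\label{sec:welfare}

Define the \textbf{loss at threshold $t$} by
\[
\Delta_t:=|\iota(\mu_s)\cap T_t|-|\iota(\mu'_s)\cap T_t|.
\]
A reform is \textbf{safe} if $\iota(\mu'_s)\trianglerighteq^G\iota(\mu_s)$ at every preference profile. By \eqref{eq:gale}, this means that no $\Delta_t$ is ever positive. In these terms, Theorem~2 of \citet{huang} says that, for given rankings, all reforms with universal eligibility at every level are safe if and only if the rankings are identical.

To bound the loss in general, we record the ways in which one student can keep another out of a seat.

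\begin{defn}[Displacement chain]\label{def:chain}
Write $i\to j$ if some rival ranks $i$ above $j$, or offers a level for which $i$ is eligible and $j$ is not. A \textbf{displacement chain} from $i_0$ to $i_r$ is a sequence of distinct students $i_0,\ldots,i_r$, with $r\geq1$, such that either
\begin{enumerate}
\item $i_0\to i_1\to\cdots\to i_r$, or
\item $r=1$ and, after the reform, $s$ offers a level for which $i_0$ is eligible and $i_1$ is not.
\end{enumerate}
Chains are \textbf{disjoint} if no two of them share a student.
\end{defn}

Let $R$ be the set of students who hold a scholarship at $s$, new or old, under $\mu'$.

\begin{thm}\label{thm:chains}
For every reform, every preference profile, and every $t$, there are at least $\Delta_t$ disjoint displacement chains from $R\setminus T_t$ to $T_t$.
\end{thm}

In the first kind of chain, a scholarship holder vacates a seat at a rival, and the vacancy passes from student to student until it draws a strong student away from $s$. In the second kind, she crowds out a strong student who could not compete for her scholarship. The theorem says that these two effects account for the entire loss and that no student is counted twice.

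\begin{cor}\label{cor:bounds}
Consider any reform and any preference profile.
\begin{enumerate}
\item[(a)] For every $t$, $\Delta_t\leq|R\setminus T_t|$. Thus $\Delta_t$ is at most the total number of scholarship seats at $s$ after the reform, and $\Delta_t\leq0$ if only members of $T_t$ are eligible for scholarships at $s$.
\item[(b)] Suppose that all levels, including the new one, have merit-based eligibility, and that no rival reverses the order of two students who are more than $d$ positions apart in the ranking of $s$. Then $\Delta_t\leq d$ for every $t$.
\end{enumerate}
\end{cor}

By \eqref{eq:gale}, a bound $\Delta_t\leq k$ for all $t$ says that the new class Gale-dominates the old class with its $k$ best members removed. Neither bound depends on the number of students or schools. With $d=0$, part (b) extends the common-ranking guarantee from universal to merit-based eligibility.

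It is essential that $R$ includes the holders of old scholarships. The next example shows that one new seat can replace a whole class, with equality in part (a).

\begin{exmp}
Let $k\geq2$. Schools $s$ and $a$ each have $k$ seats, and the students form two groups $V$ and $U$ of size $k$. School $s$ ranks $V$ above $U$, and $a$ ranks $U$ above $V$. School $a$ has no scholarships. School $s$ has $k-1$ seats at level $\ell$ and introduces one seat at level $m<\ell$. Eligibility is universal, and the acceptable contracts are
\[
U:\ (s,\ell)\succ(s,m)\succ(a,0),\qquad
V:\ (a,0)\succ(s,\ell)\succ(s,m)\succ(s,0).
\]
After the reform, $U$ takes the $k$ scholarships and $V$ attends $a$. Before the reform, $a$ never rejects a member of $U$. If a member of $U$ ended at level $\ell$, no member of $V$ would have been rejected there, so all $2k$ students would fit into the $2k-1$ seats of $a$ and level $\ell$. Hence $U$ attends $a$ and $V$ attends $s$. Therefore $\Delta_k=k$.
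\end{exmp}

\subsection{Arbitrary Priority Rankings}

We now fix the rankings and let the market vary, as in the common-ranking theorem. For a nonempty set $E\subseteq\I$ and an integer $c\geq1$, let $\mathcal C(E,c)$ be the class of reforms in which
\begin{enumerate}
\item every level at every rival has merit-based eligibility, and
\item after the reform, $s$ has at most $c$ scholarship seats in total, and each of its positive levels has eligible set $E$.
\end{enumerate}
Capacities and sets of levels are otherwise unrestricted.

For each $t$, form a directed graph on $\I$ with two kinds of arcs. There is a \emph{rival arc} $(i,j)$ if some rival ranks $i$ above $j$, and a \emph{direct arc} $(i,j)$ if $i\in E\setminus T_t$ and $j\in T_t\setminus E$. Let $\lambda_t(E)$ be the largest number of vertex-disjoint paths from $E\setminus T_t$ to $T_t$. It can be found by one maximum-flow computation \citep{ff}.

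\begin{thm}\label{thm:exact}
Fix $\I$, $\mathcal S$, the school $s$, and arbitrary rankings. For all $E$, $c$, and $t$, the maximum of $\Delta_t$ over all reforms in $\mathcal C(E,c)$ and all preference profiles is
\[
\min\{c,\lambda_t(E)\}.
\]
It is attained by a reform in which $s$ has no earlier scholarship and eligibility at every rival is universal.
\end{thm}

The formula is simplest when $E=\I$. Every path then contains a rival arc that enters $T_t$ from outside. So $\lambda_t(\I)$ is the largest number of disjoint pairs $(u,v)$, with $u\notin T_t$ and $v\in T_t$, such that some rival ranks $u$ above $v$. Up to the number of scholarship seats, the worst loss equals the number of disjoint disagreements across the threshold.

\begin{cor}\label{cor:domain}
All reforms in $\mathcal C(E,c)$ are safe if and only if
\begin{enumerate}
\item[(a)] $E$ is a top segment of the ranking of $s$, and
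\item[(b)] whenever $i,j\in E$ and $s$ ranks $i$ above $j$, some set containing $i$ but not $j$ is a top segment of every rival's ranking.
\end{enumerate}
\end{cor}

For $E=\I$, this is the common-ranking condition. For smaller $E$, it can be much weaker. With one rival, (b) only asks the two schools to order the eligible students in the same way. With two rivals, that is no longer enough. Suppose that $s$ and one rival rank three students in the order $i,j,k$, that the other rival ranks them $k,i,j$, and that $E=\{i,j\}$. All schools rank $i$ above $j$, but the chain $j\to k\to i$ through the ineligible student makes a loss possible.

\subsection{Fixed Capacities}

Theorem~\ref{thm:exact} lets capacities be as unfavorable as possible. We now ask whether one given reform is safe. The \emph{top level} of a rival $a$ is the largest element of $M^a\cup\{0\}$. Let $\kappa_a$ be its capacity, with $\kappa_a=q_a$ if $a$ has no scholarships. Let
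\[
h:=\sum_{\ell\in M^s:\ \ell>m}q_s^\ell
\]
be the number of seats at $s$ that are more generous than the new ones.

\begin{thm}\label{thm:fixed}
Consider a reform in which all levels, including the new one, have universal eligibility. It is safe if and only if, for every rival $a$ and every position $r$ with $\kappa_a+h<r\leq n$, schools $a$ and $s$ rank the same student in position $r$. If this condition fails, then $\iota(\mu_s)\triangleright^G\iota(\mu'_s)$ at some preference profile.
\end{thm}

In words, rival $a$ may order the first $\kappa_a+h$ students of $s$ in any way, and it must agree with $s$ everywhere else. A disagreement within that group matters only if $a$ rejects one of its members, which ties up $\kappa_a$ others. The new scholarship reaches a member only if $h$ others occupy the better seats at $s$. The group is too small for both to occur.

The condition involves neither the size of $s$ nor the number of new seats. It is weaker when the new level lies below existing ones, and it can become much stronger when a large rival offers a single scholarship. When $h=0$ and every $\kappa_a=1$, it forces identical rankings, and identical rankings always satisfy it. This gives a second derivation of Theorem~2 of \citet{huang}.

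Theorem~\ref{thm:fixed} does not give the size of the loss, and it assumes universal eligibility. Our last result shows that there are computational obstacles to removing either limitation.

\begin{prop}\label{prop:hard}
\begin{enumerate}
\item[(a)] Given a reform and integers $t$ and $Q$, it is NP-complete to decide whether $\Delta_t\geq Q$ at some preference profile. This holds even if no school has a scholarship before the reform and the new level has universal eligibility.
\item[(b)] It is NP-complete to decide whether a reform is unsafe. This holds even if all schools have the same ranking, $s$ has no earlier scholarship, and the new level has one seat and eligible set $T_2$.
\end{enumerate}
\end{prop}

\section{Conclusion}\label{sec:conclusion}

Under the scholarship choice rule and student-proposing deferred acceptance, the harm from a new scholarship is limited even without a common ranking. At every merit threshold, the school's net loss is at most the number of students it funds below that threshold. When rivals set eligibility by merit and the school's scholarships share one eligible set, the worst case across markets is given exactly by a count of disjoint paths, capped by the number of scholarship seats. In a fixed market with universal eligibility, safety is decided by comparing the school's ranking with each rival's beyond an explicit position. A school that wants to protect its intake of its top $t$ students can do so without knowing anything about its rivals, by reserving all its scholarships for those students. This protects their number, although not their composition.

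\begin{thebibliography}{99}

\bibitem[Avataneo and Turhan(2021)]{at}
Avataneo, M. and Turhan, B. (2021). Slot-specific priorities with capacity transfers. \emph{Games and Economic Behavior}, 129:536--548.

\bibitem[Balinski and S\"onmez(1999)]{bs}
Balinski, M. and S\"onmez, T. (1999). A tale of two mechanisms: Student placement. \emph{Journal of Economic Theory}, 84:73--94.

\bibitem[Bir\'o et~al.(2020)]{biro}
Bir\'o, P., Hassidim, A., Romm, A., Shorrer, R.~I., and S\'ov\'ag\'o, S. (2020). The large core of college admission markets: Theory and evidence. arXiv:2010.08631.

\bibitem[Blum et~al.(1997)]{brr}
Blum, Y., Roth, A.~E., and Rothblum, U.~G. (1997). Vacancy chains and equilibration in senior-level labor markets. \emph{Journal of Economic Theory}, 76:362--411.

\bibitem[Cook(1971)]{cook}
Cook, S.~A. (1971). The complexity of theorem-proving procedures. In \emph{Proceedings of the Third Annual ACM Symposium on Theory of Computing}, 151--158.

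\bibitem[Ford and Fulkerson(1956)]{ff}
Ford, L.~R. and Fulkerson, D.~R. (1956). Maximal flow through a network. \emph{Canadian Journal of Mathematics}, 8:399--404.

\bibitem[Gale and Shapley(1962)]{gs}
Gale, D. and Shapley, L.~S. (1962). College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69:9--15.

\bibitem[Gale and Sotomayor(1985)]{gso}
Gale, D. and Sotomayor, M. (1985). Some remarks on the stable matching problem. \emph{Discrete Applied Mathematics}, 11:223--232.

\bibitem[Hatfield et~al.(2016)]{hkn}
Hatfield, J.~W., Kojima, F., and Narita, Y. (2016). Improving schools through school choice: A market design approach. \emph{Journal of Economic Theory}, 166:186--211.

\bibitem[Hatfield and Milgrom(2005)]{hm}
Hatfield, J.~W. and Milgrom, P.~R. (2005). Matching with contracts. \emph{American Economic Review}, 95:913--935.

\bibitem[Huang(2026)]{huang}
Huang, C. P.-C. (2026). College admissions with scholarship. arXiv:2608.08136.

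\bibitem[Kominers and S\"onmez(2016)]{ks}
Kominers, S.~D. and S\"onmez, T. (2016). Matching with slot-specific priorities: Theory. \emph{Theoretical Economics}, 11:683--710.

\end{thebibliography}

\newpage
\begin{appendices}
\section{Omitted Proofs}\label{sec:proofs}

A \emph{program} is a pair $(a,\ell)$ of a school and one of its levels, possibly $0$. Every program except $(s,m)$ is \emph{old}. The \emph{old run} and the \emph{new run} are the executions of DA that produce $\mu$ and $\mu'$.

Student $i$ is a \emph{gainer} if $\mu'_i\succ_i\mu_i$, a \emph{loser} if $\mu_i\succ_i\mu'_i$, and a \emph{stayer} if $\mu'_i=\mu_i$. Every gainer is matched under $\mu'$. Let $\In^{a,\ell}$ and $\Out^{a,\ell}$ be the sets of gainers assigned to $(a,\ell)$ under $\mu'$ and under $\mu$, respectively. Let $\In^a$ and $\Out^a$ be their unions over $\ell$. If $(a,\ell)$ is old, it rejects every member of $\In^{a,\ell}$ in the old run.

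In constructions, a student \emph{lists} her acceptable contracts from best to worst. The remaining contracts are placed below $\emptyset$, with higher levels first. A student for whom we give no list finds nothing acceptable. Lemmas~\ref{lem:reject}--\ref{lem:pred} are proved in Appendix~\ref{sec:lemmas} and do not use the main results.

\subsection{Main Results}

\subsubsection*{Proof of Proposition~\ref{prop:cutoff}}
\begin{proof}
We must show that $\In^{s,0}=\emptyset$. Suppose otherwise. Then Lemma~\ref{lem:pred} applies to every school, and its injections combine into an injection $\phi$ from the nonempty set of gainers to itself. So $\phi$ is a bijection, and every gainer is matched under $\mu$.

Let $\tau$ be the last step of the old run at which a gainer proposes. No gainer is rejected at step $\tau$ or later, since she ends up matched and would have to propose again. In particular, each old program $(a,k)$ rejects all members of $\In^{a,k}$ before step $\tau$.

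\begin{claim}\label{claim:last}
Suppose that, in the old run, $(a,k)$ holds $y$ at the end of step $\tau-1$ and rejects her at step $\tau$. Then $\In^{a,k}=\emptyset$. Moreover, if $k>0$, then $(a,k)$ is full under $\mu'$.
\end{claim}
\begin{proof}
Student $y$ is not a gainer, so $(y,a,k)\succ_y\mu_y\succeq_y\mu'_y$. By Lemma~\ref{lem:reject} for the new run, $a$ ranks everyone in $(a,k)$ under $\mu'$ above $y$, and the program is full if $k>0$. Any $g\in\In^{a,k}$ was rejected by $(a,k)$ before step $\tau$ of the old run. Lemma~\ref{lem:reject} for that run would then place $y$ above $g$, a contradiction.
\end{proof}

Let $i$ be a gainer who proposes at step $\tau$. Her proposal is never rejected, so it is $\mu_i$, say $(i,a,\ell)$. Write $i=\phi(g)$ and consider the two alternatives in Lemma~\ref{lem:pred}.

In case (A), $\ell>0$ and $g\in\In^{a,\ell}$. Program $(a,\ell)$ has already rejected $g$, so it is full at the end of step $\tau-1$. To accept $i$, it must reject a student it was holding. This contradicts Claim~\ref{claim:last}.

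In case (B), $\In^{a,0}\neq\emptyset$, and either $\ell=0$ or $(a,\ell)$ is not full under $\mu'$. Program $(a,0)$ has already rejected someone, so $a$ holds $q_a$ students at the end of step $\tau-1$. At step $\tau$, the number held at level $0$ does not fall, by Claim~\ref{claim:last}. The number held at each positive level does not fall either, by Lemma~\ref{lem:reject}. The total cannot rise, so all these numbers are unchanged. Hence $(a,\ell)$ accepts $i$ by rejecting a student it was holding. This contradicts the first conclusion of Claim~\ref{claim:last} if $\ell=0$, and the second if $\ell>0$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:chains}}
\begin{proof}
Write $T=T_t$, $A=\iota(\mu_s)\cap T$, and $A'=\iota(\mu'_s)\cap T$. Partition $A$ into the stayers $A_=$, the gainers $A_+$, the losers $A_-$ who hold a positive level under $\mu$, and the losers $K$ who hold level $0$ under $\mu$. We count the stayers, losers, and gainers in $A'$. The stayers in $A'$ are exactly $A_=$.

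\medskip\noindent\emph{Losers.}
Let $(s,\ell)$ be the program of some member of $A_-$ under $\mu$. She prefers it to her new assignment. By Lemma~\ref{lem:reject}, under $\mu'$ it is full of students ranked above her, and these belong to $T$. None of them is a gainer, by Lemma~\ref{lem:count}(b). The program has the same stayers under both matchings and is full under $\mu'$, so it has at least as many losers under $\mu'$ as under $\mu$. Summing over these programs, $A'$ contains at least $|A_-|$ losers.

\medskip\noindent\emph{Gainers.}
Combine the injections of Lemma~\ref{lem:pred} for the rivals into one injection $\phi$. It maps gainers who attend a rival under $\mu'$ to gainers who attend a rival under $\mu$, and $\phi(g)\to g$. For each $v\in A_+$, follow the sequence $v,\phi(v),\phi(\phi(v)),\ldots$ for as long as $\phi$ is defined. The map is injective and no member of $A_+$ is in its image. So these sequences have no repetitions and are pairwise disjoint. Each therefore ends at a gainer who attends $s$ under $\mu'$, and she is its only member who does. By Proposition~\ref{prop:cutoff}, she belongs to $R$.

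Let $p$ be the number of sequences that end outside $T$. Read backward, they are $p$ disjoint displacement chains from $R\setminus T$ to $T$. The other sequences end at $|A_+|-p$ distinct gainers in $A'$. Altogether $|A'|\geq|A_=|+|A_-|+|A_+|-p$, that is,
\begin{equation}\label{eq:first}
\Delta_t\leq p+|K|.
\end{equation}
If $K=\emptyset$, the proof is complete.

\medskip\noindent\emph{Crowding out.}
Suppose that $K\neq\emptyset$. Each $v\in K$ prefers $(v,s,0)$ to $\mu'_v$. By Lemma~\ref{lem:reject}, $s$ is full under $\mu'$ and its level-$0$ students all belong to $T$. Thus $|A'|=q_s-|R\setminus T|$, and
\begin{equation}\label{eq:second}
\Delta_t\leq|R\setminus T|.
\end{equation}
Take any $v\in K$ and $w\in R\setminus T$, with $\mu'_w=(w,s,\ell)$. If $v$ were eligible for $(s,\ell)$, she would prefer it to $\mu'_v$ by within-school monotonicity. Lemma~\ref{lem:reject} would then imply that $s$ ranks $w$ above $v$, which is false. So $v$ is ineligible, and $w,v$ is a displacement chain of the second kind.

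The $p$ chains already found use exactly $p$ members of $R\setminus T$. They consist of gainers, so they use no member of $K$. Pairing unused members of $R\setminus T$ with members of $K$ gives $\min\{p+|K|,|R\setminus T|\}$ disjoint chains in total. By \eqref{eq:first} and \eqref{eq:second}, this number is at least $\Delta_t$.
\end{proof}

\subsubsection*{Proof of Corollary~\ref{cor:bounds}}
\begin{proof}
Disjoint chains have distinct first members, which gives (a). In (b), merit-based eligibility at $s$ excludes chains of the second kind from outside $T_t$ into $T_t$. Merit-based eligibility at the rivals means that $i\to j$ only if some rival ranks $i$ above $j$. So each chain in Theorem~\ref{thm:chains} contains students $u\notin T_t$ and $v\in T_t$ whose order some rival reverses. Then $u$ occupies one of the positions $t+1,\ldots,t+d$ at $s$, and there are at most $d$ disjoint chains.
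\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:exact}}
\begin{proof}
Write $T=T_t$ and $k=\min\{c,\lambda_t(E)\}$.

\medskip\noindent\emph{(Upper bound.)}
For a reform in $\mathcal C(E,c)$, we have $R\subseteq E$ and $|R|\leq c$. Eligibility at the rivals is merit-based, so a chain of the first kind is a path of rival arcs. A chain of the second kind from $R\setminus T$ to $T$ is a direct arc. Theorem~\ref{thm:chains} gives $\Delta_t\leq k$.

\medskip\noindent\emph{(Lower bound.)}
If $k=0$, take a market without scholarships, one new seat open to $E$, and a profile at which nothing is acceptable. Now let $k\geq1$. Choose $k$ vertex-disjoint paths from $E\setminus T$ to $T$ with as few arcs in total as possible. Call their first vertices \emph{sources} and their last vertices \emph{sinks}. By minimality, a path that contains a direct arc consists of that arc alone. Call such a path direct.

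On the other paths, label each arc $(x,y)$ with a rival $a$ that ranks $x$ above $y$. We call $x$ an \emph{$a$-tail} and $y$ an \emph{$a$-head}. Consecutive arcs have different labels, since otherwise transitivity would let us shorten the path. Hence no student is both an $a$-tail and an $a$-head.

Suppose that $a$ labels $r\geq1$ arcs. Enumerate its tails as $x^a_1,\ldots,x^a_r$ and its heads as $y^a_1,\ldots,y^a_r$, each from best to worst according to $a$. The arcs into $y^a_1,\ldots,y^a_j$ have $j$ distinct tails, all ranked above $y^a_j$. So $a$ ranks $x^a_j$ above $y^a_j$.

Give this rival capacity $r$ and $r$ positive levels, each with one seat and universal eligibility. Let $B^a_j$ denote its $j$ highest levels in decreasing order. A rival that labels no arc has one seat and no scholarships, and nobody lists it. School $s$ has capacity $k$, has no earlier scholarship, and introduces $k$ seats with eligible set $E$. This reform belongs to $\mathcal C(E,c)$. The students' lists are as follows.
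\begin{itemize}
\item A source $x^a_j$ lists $(s,m)$ and then $B^a_j$.
\item An interior vertex $y^a_j=x^b_{j'}$, where necessarily $a\neq b$, lists $B^a_j$ and then $B^b_{j'}$.
\item A sink $y^a_j$ lists $B^a_j$ and then all her available contracts at $s$.
\item On a direct path, the source lists only $(s,m)$. The sink, who is not in $E$, lists only $(s,0)$.
\end{itemize}
These preferences satisfy within-school monotonicity.

Consider the old run. The $j$-th highest level of $a$ is listed only by the students $x^a_{j'}$ and $y^a_{j'}$ with $j'\geq j$, and $a$ ranks $x^a_j$ first among them. She is never rejected there, so every tail is matched. Before the reform, tails list only rivals, and the number of tails equals the total capacity of the listed rivals. Thus the tails fill these rivals. No sink is a tail, so no sink attends a rival. The $k$ sinks are the only students who list $(s,0)$, and $s$ admits them all. Hence $|\iota(\mu_s)\cap T|=k$.

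In the new run, suppose that there is a first step at which a source is rejected by $(s,m)$ or some $y^a_j$ is rejected by the $j$-th highest level of $a$. Up to and including this step, only sources have proposed to $(s,m)$, and only $a$-heads have proposed to any rival $a$. But there are only $k$ sources, and $y^a_j$ is the best $a$-head who lists the $j$-th highest level. So neither rejection can occur. The sources therefore fill $s$. None of them is in $T$, and $\Delta_t=k$.
\end{proof}

\subsubsection*{Proof of Corollary~\ref{cor:domain}}
\begin{proof}
By Theorem~\ref{thm:exact}, all reforms in the class are safe if and only if $\lambda_t(E)=0$ for every $t$. A direct arc exists for some $t$ exactly when (a) fails, and such an arc makes $\lambda_t(E)$ positive. So assume (a). Then some $\lambda_t(E)$ is positive if and only if a path of rival arcs leads from some $j\in E$ to a student $i$ whom $s$ ranks above $j$. By (a), this $i$ belongs to $E$.

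No rival arc enters a common top segment of the rivals from outside, so (b) excludes such a path. Conversely, suppose that there is no path from $j$ to $i$. The set of students reachable from $j$, including $j$, is closed downward in every rival's ranking. Its complement is the set required in (b).
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:fixed}}
\begin{proof}
Call the levels of $s$ above $m$ its \emph{upper levels}. They have $h$ seats in total.

\medskip\noindent\emph{(If part.)}
Under universal eligibility, a student proposes to $(a,0)$ only after all positive levels of $a$ have rejected her. By Lemma~\ref{lem:reject}, they are full from then on. Thus, within each run, every program acts as if it had a fixed capacity, which for $(a,0)$ is $q_a$ minus the number of scholarship seats at $a$. A program rejects a student exactly when the number of higher-ranked students in its menu is at least its capacity. Among the old programs, only $(s,0)$ has different capacities in the two runs.

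For each rival $a$, let $P_a=T_{\min\{n,\kappa_a+h\}}$. By hypothesis, $P_a$ is also a top segment of $a$'s ranking, and every student outside $P_a$ has the same students above her at $a$ as at $s$. Call $a$ \emph{active} if it rejects a member of $P_a$ in at least one of the two runs.

\begin{claim}\label{claim:active}
If $a$ is active, every member of $P_a$ is a stayer.
\end{claim}
\begin{proof}
Let $b$ be an active rival with the largest $\kappa_b$, and let $P=P_b$. Then $P_a\subseteq P$ for every active $a$, so it suffices to consider $P$.

Suppose that a school $d$ rejects some $i\in P$ in either run. Then everyone whom $d$ ranks above $i$ belongs to $P$. Indeed, if $d=s$ or $i\notin P_d$, these are the students whom $s$ ranks above $i$. Otherwise $d$ is active, and they lie in $P_d\subseteq P$. Consequently, in both runs, a program rejects $i\in P$ exactly when the number of higher-ranked \emph{members of $P$} in its menu is at least its capacity.

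Extend both runs by idle steps after they end. Until some member of $P$ proposes to $(s,m)$ in the new run, no member of $P$ proposes to $(s,0)$ in that run. By induction on the steps, the members of $P$ therefore make the same proposals and receive the same answers in both runs until then. If no member of $P$ ever proposes to $(s,m)$, the claim follows.

Suppose instead that the first such proposal is made by $j\in P$ at step $\tau+1$, where $\tau\geq0$. In both runs, at the end of step $\tau$, student $j$ is not held and has been rejected by all upper levels. By Lemma~\ref{lem:reject}, in both runs the upper levels hold $h$ members of $P$ from then on.

Take a run in which $b$ rejects a member of $P$. Her first proposal to $b$ is at the top level, so that level rejects her at some step $\tau'$. From then on it holds $\kappa_b$ members of $P$. At the end of step $\max\{\tau,\tau'\}$ of this run, $s$ and $b$ hold at least $\kappa_b+h$ members of $P$. A further member is not held, namely $j$ if $\tau\geq\tau'$, and the student just rejected by $b$ otherwise. This contradicts $|P|\leq\kappa_b+h$.
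\end{proof}

Now suppose that $\Delta_t>0$ for some $t$, and use the notation in the proof of Theorem~\ref{thm:chains}. Members of $K$ are ineligible for the levels held by $R\setminus T$. So under universal eligibility, $K\neq\emptyset$ would force $R\setminus T=\emptyset$, contrary to \eqref{eq:second}. Hence $K=\emptyset$, and \eqref{eq:first} gives $p\geq1$.

A sequence that starts in $T$ and ends outside it contains a gainer $v\in T$ with $\phi(v)\notin T$. Let $a$ be the rival that $v$ attends under $\mu'$. By Lemma~\ref{lem:pred} and universal eligibility, $a$ ranks $\phi(v)$ above $v$. School $s$ does not, so $v\in P_a$. Since $v$ is a gainer, $a$ rejected her in the old run. Thus $a$ is active, and Claim~\ref{claim:active} makes $v$ a stayer, a contradiction.

\medskip\noindent\emph{(Only-if part.)}
Suppose that the condition fails for rival $a$. Let $r>\kappa_a+h$ be the last position at which $a$ and $s$ differ. Then $T_r$ is also the set of the first $r$ students at $a$. Let $w$ be in position $r$ at $s$, and let $v\neq w$ be in position $r$ at $a$. Since $r-2\geq(\kappa_a-1)+h$, there are disjoint sets $F,H\subseteq T_r\setminus\{v,w\}$ with $|F|=\kappa_a-1$ and $|H|=h$. School $a$ ranks $F\cup\{w\}$ above $v$, and $s$ ranks $H\cup\{v\}$ above $w$. Let $e$ be the top-level program of $a$, and take the following lists.
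\begin{itemize}
\item Members of $F$ list only $e$, and members of $H$ list all contracts at $s$.
\item Student $w$ lists the upper levels, then $(s,m)$, and then $e$.
\item Student $v$ lists $e$ and then all contracts at $s$.
\end{itemize}
In neither run does $w$ end at an upper level. If she did, that level would not have rejected any member of $H$, and $h+1$ students would hold upper seats.

In the old run, $w$ therefore proposes to $e$. Only $F\cup\{w,v\}$ list $e$, so $F\cup\{w\}$ fills it and $v$ is rejected. Only members of $H\cup\{v\}$ can end at $s$, and $q_s\geq h+1$, so none of them is rejected at level $0$. Hence $\iota(\mu_s)=H\cup\{v\}$.

In the new run, suppose that there is a first step at which $e$ rejects $v$ or $(s,m)$ rejects $w$. Up to and including this step, $w$ has not proposed to $e$ and $v$ has not proposed to $s$. So $e$ has had at most $\kappa_a$ applicants. No member of $H$ has been rejected by all upper levels, since that requires $h$ applicants ranked above her. So only $w$ can have proposed to $(s,m)$. Neither rejection can therefore occur, and $\iota(\mu'_s)=H\cup\{w\}$. Since $s$ ranks $v$ above $w$, we obtain $\iota(\mu_s)\triangleright^G\iota(\mu'_s)$.
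\end{proof}

\subsubsection*{Proof of Proposition~\ref{prop:hard}}
\begin{proof}
Both problems are in NP, because a preference profile can be checked by running DA twice. We reduce from satisfiability of a formula in conjunctive normal form, which is NP-complete \citep{cook}. Let the clauses be $C_1,\ldots,C_k$.

\medskip\noindent\emph{(Part (a).)}
Students are \emph{insiders} or \emph{outsiders}. For each variable $z$, create insiders $V_z=\{v_{z,1},\ldots,v_{z,k}\}$ and $V'_z$, and outsiders $U_z=\{u_{z,1},\ldots,u_{z,k}\}$ and $U'_z$, where $|V'_z|=|U'_z|=k$. For each clause $C_j$, create an insider $v_j$ and an outsider $u_j$. There is a rival $a_z$ of capacity $k$ for each variable and a rival $b_j$ of capacity $1$ for each clause. Their rankings contain the following blocks, from best to worst:
\begin{align*}
a_z:&\quad U_z,\ \ V'_z,\ \ U'_z,\ \ V_z;\\
b_j:&\quad \{u_{z,j}:z\in C_j\},\ \ v_j,\ \ u_j,\ \ \{v_{z,j}:\neg z\in C_j\}.
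\end{align*}
Each rival puts all other insiders before these blocks and all other outsiders after them. Let $Q$ be the total capacity of the rivals. School $s$ has capacity $Q$, ranks insiders above outsiders, and introduces $Q$ seats open to all. There are no other scholarships. Let $t$ be the number of insiders.

A \emph{packing} gives each rival $a$ a set $U(a)$ of $q_a$ outsiders and a set $V(a)$ of $q_a$ insiders, such that all these sets are disjoint and $a$ ranks all of $U(a)$ above all of $V(a)$. We first show that $\Delta_t\geq Q$ is possible exactly when a packing exists.

Given a packing, let $U(a)$ list $(s,m),(a,0)$, and let $V(a)$ list $(a,0),(s,m),(s,0)$. Before the reform, each $U(a)$ fills $a$, and $s$ enrolls $Q$ insiders. After it, all first proposals are accepted, and $s$ enrolls none.

Conversely, let $\Delta_t\geq Q$. Then $s$ has $Q$ insiders under $\mu$ and none under $\mu'$. None of these $Q$ students is a loser, since otherwise Lemma~\ref{lem:reject} would fill $(s,m)$ with insiders. So they are gainers, and they fill all rival seats under $\mu'$. Put $V(a)=\iota(\mu'_a)$ and $U(a)=\iota(\mu_a)$. By Lemmas~\ref{lem:reject} and~\ref{lem:count}(b), $U(a)$ has $q_a$ members, is ranked above $V(a)$, and contains no loser. Its members are thus matched under $\mu'$, necessarily to $s$, so they are outsiders. This is a packing.

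It remains to relate packings to the formula. A packing can give a rival only students from its displayed blocks. At $a_z$, it cannot use members of both $U'_z$ and $V'_z$, so $U(a_z)=U_z$ or $V(a_z)=V_z$. Declare $z$ true if and only if $V(a_z)=V_z$. At $b_j$, it cannot use both $u_j$ and $v_j$. So it uses some $u_{z,j}$ with $z\in C_j$, in which case $z$ is true, or some $v_{z,j}$ with $\neg z\in C_j$, in which case $z$ is false. Every clause is therefore satisfied.

Conversely, take a satisfying assignment. Give $a_z$ the sets $U'_z,V_z$ if $z$ is true and $U_z,V'_z$ if it is false. Choose a true literal in each $C_j$. Give $b_j$ the students $u_{z,j},v_j$ if this literal is $z$, and $u_j,v_{z,j}$ if it is $\neg z$. This is a packing.

\medskip\noindent\emph{(Part (b).)}
An \emph{occurrence} is a literal together with a clause that contains it. Create one student, called a \emph{filler}, for each unordered pair of occurrences with complementary literals. Let $F_o$ be the set of fillers whose pair contains occurrence $o$. Add students $v,x_0,\ldots,x_k$. All schools use the ranking
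\[
v,\quad x_0,\quad\text{the fillers},\quad x_1,\ldots,x_k.
\]
For each occurrence $o$ in $C_j$, a rival $a_o$ has capacity $n$ and one scholarship program $e_o$, with $|F_o|+1$ seats and eligible set $F_o\cup\{x_{j-1},x_j\}$. A further rival $b$ has capacity $1$ and one scholarship seat, for which only $x_k$ is eligible. School $s$ has capacity $n$ and no earlier scholarship, and it introduces one seat with eligible set $T_2=\{v,x_0\}$.

Suppose that the formula is satisfiable, and choose a true occurrence $o_j$ in each $C_j$. The sets $F_{o_j}$ are disjoint. Write $e_j=e_{o_j}$, and let $e_{k+1}$ be the scholarship program of $b$. Members of $F_{o_j}$ list $e_j$. Student $x_0$ lists $(s,m),e_1$, each $x_j$ with $j\geq1$ lists $e_j,e_{j+1}$, and $v$ lists $(b,0),(s,m),(s,0)$. In the new run all first proposals are accepted, and $s$ enrolls only $x_0$. In the old run, each $x_{j-1}$ in turn displaces $x_j$ from $e_j$. Then $x_k$ displaces $v$ from $b$, and $s$ enrolls $v$. So $\Delta_1=1$.

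Conversely, suppose that $\Delta_t>0$ at some profile. Corollary~\ref{cor:bounds}(a) forces $t=1$ and $R=\{x_0\}$. So $v$ attends $s$ under $\mu$ but not under $\mu'$. A school of capacity $n$ never rejects at level $0$, so $v$ is a gainer. The only rejections possible in the old run are by $(b,0)$, or of $x_j$ by a program $e_o$ with $o$ in $C_j$. Each gainer other than $x_0$ is assigned under $\mu'$ to an old program that rejected her in the old run. Hence $v$ takes the only seat of $b$ under $\mu'$. Every gainer other than $v$ and $x_0$ is therefore some $x_j$ who is assigned under $\mu'$ to a program $e_{o_j}$ with $o_j$ in $C_j$. In particular, no filler is a gainer.

Nobody is ranked above $v$, so Lemma~\ref{lem:reject} implies that $x_k$ holds the seat of $b$ under $\mu$. By Lemma~\ref{lem:pred}, she is a gainer. Suppose that $x_j$ is a gainer, with $j\geq1$. By Lemma~\ref{lem:reject}, the students in $e_{o_j}$ under $\mu$ are exactly $F_{o_j}\cup\{x_{j-1}\}$. None is a loser, by Lemma~\ref{lem:count}(b), and they cannot all stay. So one of them is a gainer, and she must be $x_{j-1}$. By downward induction, we obtain occurrences $o_k,\ldots,o_1$ such that all of $F_{o_j}$ attends $a_{o_j}$ under $\mu$. These sets are disjoint, so no two of the chosen literals are complementary. The formula is satisfiable.
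\end{proof}

\subsection{Technical Lemmas}\label{sec:lemmas}

\begin{lemma}\label{lem:reject}
In either run, the number of students held at a positive level never falls. If $(a,\ell)$ rejects $i$ at some step, then at the end of that step and of every later step:
\begin{enumerate}
\item[(a)] school $a$ ranks every student held by $(a,\ell)$ above $i$; and
\item[(b)] the program holds $q_a^\ell$ students if $\ell>0$, and the school holds $q_a$ students if $\ell=0$.
\end{enumerate}
In particular, (a) and (b) hold at the outcome of a run whenever $(i,a,\ell)$ is available in that run and $i$ prefers it to her assignment.
\end{lemma}
\begin{proof}
A program with $\ell>0$ keeps the best students, up to $q_a^\ell$, from a menu that includes those it was holding. This gives all assertions about positive levels.

For $\ell=0$, (a) and (b) hold at the step of the rejection by the definition of the rule. Suppose that they hold at the end of some step, with $z$ students at level $0$. At the next step the number of scholarship holders does not fall, so $z'\leq z$ seats remain for level $0$. The menu at that level includes $z$ students ranked above $i$. Hence all $z'$ seats go to students ranked above $i$, and (a) and (b) continue to hold.

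Finally, a student has been rejected from every available contract that she prefers to her assignment.
\end{proof}

In the next two lemmas we fix a school $a$. Let $N_\ell$ and $N'_\ell$ be the numbers of students in $(a,\ell)$ under $\mu$ and $\mu'$.

\begin{lemma}\label{lem:count}
Let $(a,\ell)$ be an old program.
\begin{enumerate}
\item[(a)] If it contains no loser under $\mu$, then $|\Out^{a,\ell}|-|\In^{a,\ell}|\geq N_\ell-N'_\ell$.
\item[(b)] If $\In^{a,\ell}\neq\emptyset$, then $a$ ranks each of its students under $\mu$ above each member of $\In^{a,\ell}$, and none of its students under $\mu$ is a loser. Here ``its students'' refers to the program.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let the program have $z$ stayers. Then $|\Out^{a,\ell}|=N_\ell-z$ and $|\In^{a,\ell}|\leq N'_\ell-z$.

For (b), take $g\in\In^{a,\ell}$ and a student $j$ in $(a,\ell)$ under $\mu$. Since $g$ prefers this program to $\mu_g$, Lemma~\ref{lem:reject} for the old run places $j$ above $g$. If $j$ were a loser, the same lemma for the new run would place $g$ above $j$.
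\end{proof}

\begin{lemma}\label{lem:pred}
Suppose that $a$ is a rival, or that $a=s$ and $\In^{s,0}\neq\emptyset$. There is an injection $\phi:\In^a\to\Out^a$ such that, for each $g$, if $\ell$ is the level of $\phi(g)$ under $\mu$, then one of the following holds:
\begin{enumerate}
\item[(A)] $\ell>0$ and $g\in\In^{a,\ell}$;
\item[(B)] $\In^{a,0}\neq\emptyset$, and either $\ell=0$ or $(a,\ell)$ is not full under $\mu'$.
\end{enumerate}
If $a$ is a rival, then in addition either $a$ ranks $\phi(g)$ above $g$, or $a$ offers a level for which $\phi(g)$ is eligible and $g$ is not.
\end{lemma}
\begin{proof}
Consider an old program $(a,\ell)$ with $\ell>0$ and $\In^{a,\ell}\neq\emptyset$. It is full under $\mu$ by Lemma~\ref{lem:reject}, so $N_\ell\geq N'_\ell$. Lemma~\ref{lem:count} then gives $|\Out^{a,\ell}|\geq|\In^{a,\ell}|$. Map $\In^{a,\ell}$ injectively into $\Out^{a,\ell}$. These students satisfy (A). If $\In^{a,0}=\emptyset$, then $a$ is a rival and $\phi$ is now fully defined.

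Suppose that $\In^{a,0}\neq\emptyset$. Let $N^*$ be the number of students in $(s,m)$ under $\mu'$ if $a=s$, and let $N^*=0$ otherwise. At most $|\In^{a,0}|+N^*$ members of $\In^a$ remain to be mapped. Let $L$ be the set of old positive levels with $N'_\ell<N_\ell$. School $a$ is full under $\mu$ by Lemma~\ref{lem:reject}, so its enrollment does not rise. Hence
\[
N'_0-N_0+N^*\leq\sum_{\ell\in L}(N_\ell-N'_\ell).
\]
Both parts of Lemma~\ref{lem:count}, applied at level $0$, now give
\begin{equation}\label{eq:room}
|\In^{a,0}|+N^*\leq|\Out^{a,0}|+\sum_{\ell\in L}(N_\ell-N'_\ell).
\end{equation}
For $\ell\in L$, program $(a,\ell)$ is not full under $\mu'$. By Lemma~\ref{lem:reject}, it contains no loser under $\mu$. By Lemma~\ref{lem:count}(a), at least $N_\ell-N'_\ell$ members of $\Out^{a,\ell}$ are still unused. Inequality \eqref{eq:room} thus lets us map the remaining members of $\In^a$ injectively to unused members of $\Out^{a,0}\cup\bigcup_{\ell\in L}\Out^{a,\ell}$. These students satisfy (B).

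Finally, let $a$ be a rival. If the level of $g$ under $\mu'$ equals the level of $\phi(g)$ under $\mu$, then $a$ ranks $\phi(g)$ above $g$ by Lemma~\ref{lem:count}(b). Otherwise, by construction, $g\in\In^{a,0}$ and $\phi(g)\in\Out^{a,\ell}$ for some $\ell\in L$. Then $\phi(g)$ is eligible for level $\ell$. If $g$ were eligible too, she would prefer it to $\mu'_g$, and Lemma~\ref{lem:reject} would make it full under $\mu'$. So $g$ is not eligible.
\end{proof}

\end{appendices}
\end{document}
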